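# Percentile Matching and the Query Complexity of Max-value Entropy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The fast variant of Max-value Entropy Search, MES-G, draws $K$ samples of the maximum from a Gumbel distribution fitted to two quartiles. We ask what this shortcut costs in queries. On $n$ points, with a correctly specified Gaussian prior and $K\le n$, we show that the worst-case number of queries needed for inverse-polynomial inference regret is $n^{\Theta(Kn)}$. Other fixed symmetric percentiles also stall, for a stretched-exponential time. However, if the percentiles widen over time, the same algorithm attains the usual Bayesian regret rate of GP-UCB up to logarithmic factors, for every $K$.

## 1 Introduction

Bayesian optimization (BO) selects each query to an expensive function by maximizing an acquisition function computed from a posterior. Max-value Entropy Search (MES) (Wang & Jegelka, 2017) builds this acquisition function from samples of the unknown maximum value. Its fastest variant, MES-G, treats the function values as independent, computes the 25th and 75th percentiles of their maximum, and samples from the Gumbel distribution with those quartiles.

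The theory of MES concerns a different algorithm. The regret bound of Takeno et al. (2024) requires a single, exact sample of the maximum, whereas MES-G was mostly run with 100 approximate ones. The Gumbel fit has been justified by extreme value theory and by experiments. We ask whether two percentiles of the maximum suffice to guide a search, and whether it matters which two.

Our contributions are: (1) upper and lower bounds showing that the worst-case query complexity of MES-G is $n^{\Theta(Kn)}$, although its regret for a fixed prior is eventually at most $T^{-1/2+o(1)}$; (2) a construction on which any fixed symmetric pair of percentiles misses the maximizer with constant probability for $\exp(n^c)$ rounds; and (3) a schedule of percentiles that removes the problem. To our knowledge, no earlier publication proves a regret bound for the Gumbel sampler. Appendix A discusses related work.

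## 2 Background

### 2.1 Gaussian Processes

Let $f\sim GP(\mu,k)$ be continuous on a compact set $\mathfrak X$, with $0<k(x,x)\le1$, maximizer $x_*$ and maximum $f_*$. In round $t=0,1,\dots$ we use the history $D_t$ to select $x_{t+1}$, and observe $f(x_{t+1})$ with independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. We write $\mathbb E_t$, $\mu_t$ and $\sigma_t$ for the posterior expectation, mean and standard deviation. Positive constants $c,C$ depend only on $\sigma$.

Let $\psi,\Psi$ be the standard normal density and distribution function, and $\bar\Psi=1-\Psi$. We use the Mills ratio bounds
$$a\le \psi(a)/\bar\Psi(a)\le 1+a\qquad(a\ge0).\tag{1}$$
We also use Doob's inequality in the following form. If $\tau$ is a stopping time and $V$ is Gaussian given $D_\tau$, with variance at most $s^2$, then $V$ and all $\mathbb E_tV$, $t\ge\tau$, lie within $as$ of $\mathbb E_\tau V$, except with probability $2e^{-a^2/2}$.

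### 2.2 Gumbel Sampling

Fix a set $\hat{\mathfrak X}\subseteq\mathfrak X$ of $n\ge2$ points and $\delta\in(0,1/4]$. Define
$$\gamma_z(x)=\frac{z-\mu_t(x)}{\sigma_t(x)},\qquad \hat F(z)=\prod_{x\in\hat{\mathfrak X}}\Psi(\gamma_z(x)).$$
Let $z^-,z^+$ be the $\delta$- and $(1-\delta)$-quantiles of $\hat F$. The corresponding standard Gumbel quantiles are $q^-=-\log\log(1/\delta)<0$ and $q^+=-\log(-\log(1-\delta))>0$, with $q^+-q^-\ge3/2$. The fitted scale is $b=(z^+-z^-)/(q^+-q^-)$.

MES-G draws independent standard Gumbel variables $G_{t,1},\dots,G_{t,K}$ and forms the samples
$$Y_{t,i}=z^-+b(G_{t,i}-q^-)=z^++b(G_{t,i}-q^+).$$
In particular,
$$z^-+bG_{t,i}\le Y_{t,i}\le z^++bG_{t,i}.\tag{2}$$
With a fixed tie-breaking rule, it then queries
$$x_{t+1}\in\arg\max_{x\in\mathfrak X}\sum_{i=1}^K g(\gamma_{Y_{t,i}}(x)),\qquad g(a)=\frac{a\psi(a)}{2\Psi(a)}-\log\Psi(a).$$
Wang & Jegelka use $\delta=1/4$. We write $G_t=\min_iG_{t,i}$ and $Y_t=\min_iY_{t,i}$.

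### 2.3 Evaluation Criteria

The simple regret is $r_T=f_*-\max_{t\le T}f(x_t)$. The inference regret is $R_T=f_*-f(\tilde x_T)$, where $\tilde x_T$ maximizes $\mu_T$. Expectations include the draw of $f$. Since $\mathbb ER_T=\mathbb E[f_*-\max\mu_T]$, it is nonincreasing in $T$, and
$$\mathbb ER_T\le\mathbb E[f(x_*)-\mu_T(x_*)].\tag{3}$$
Both $\mathbb Er_T$ and $\mathbb ER_T$ are at most $\frac1T\sum_{t\le T}\mathbb E[f_*-f(x_t)]$.

Let $\rho_T$ be the maximum information gain of $T$ queries. Srinivas et al. (2010, Lemmas 5.3–5.4) show that
$$\sum_{t<T}\sigma_t^2(x_{t+1})\le \frac{2\rho_T}{\log(1+\sigma^{-2})}.\tag{4}$$

## 3 MES with Fixed Percentiles

### 3.1 Relation to Probability of Improvement

With one sample, MES is probability of improvement (PI) with that sample as its target (Wang & Jegelka, 2017, Lemma 3.1). With several samples, an approximate version holds for the smallest one.

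**Lemma 3.1.** The function $g$ is positive and strictly decreasing. With $\kappa=2\sqrt{\log(6K)}$, every $x\in\mathfrak X$ satisfies
$$\gamma_{Y_t}(x_{t+1})\le2\,\gamma_{Y_t}(x)_++\kappa .$$

*Proof.* For standard normal $V$, differentiation gives $g'(a)=-\frac{\psi(a)}{2\Psi(a)}\mathbb E[(a-V)^2\mid V<a]<0$, and $g(\infty)=0$. For $a\ge0$, (1) and $2\bar\Psi(a)\le e^{-a^2/2}$ give
$$\tfrac13e^{-a^2/2}\le \tfrac a2\psi(a)+\bar\Psi(a)\le g(a)\le a\psi(a)+2\bar\Psi(a)\le2e^{-a^2/4}.$$
The choice of $x_{t+1}$ implies $Kg(\gamma_{Y_t}(x_{t+1}))\ge g(\gamma_{Y_t}(x)_+)$. Hence $\gamma_{Y_t}(x_{t+1})$ is either negative or has square at most $2\gamma_{Y_t}(x)_+^2+\kappa^2$. ∎

### 3.2 Screening

The following picture guides the proofs. Suppose the incumbent has a small posterior standard deviation $w$, and the unexplored points together have only a modest chance of beating it. Then both quartiles follow the incumbent, and the Gumbel scale is of order $w$, up to logarithms. Occasional high targets would still make the unexplored points attractive.

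Now add a *screen*: a point with standard deviation $s$, where $w\ll s\ll1$, whose mean is fewer standard deviations below the incumbent than theirs. The screen absorbs the high targets. To get past it, a target must rise by order $s$, which has probability exponentially small in $s/w$. Queries eventually wear the screen out, but by then $w$ has shrunk and a finer screen has taken over. Each screen multiplies the waiting time by $n^{\Theta(K)}$.

### 3.3 Regret Bounds

In this subsection $\hat{\mathfrak X}=\mathfrak X$, so there is no discretization error. Let $\mathcal P_n$ be the Gaussian priors on $n$ points with $1/4\le k(x,x)\le1$. Let $T^*(n,K,\epsilon)$ be the least $T$ for which MES-G with quartiles has $\mathbb ER_T\le\epsilon$ on all of $\mathcal P_n$. The proofs are in Appendices B and C.

**Theorem 3.2 (Query Complexity).** There are $n_0,A_0$, depending only on $\sigma$, such that for $n\ge n_0$, $1\le K\le n$ and $A\ge A_0$,
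$$n^{\,cKn\sqrt A}\ \le\ T^*(n,K,n^{-A})\ \le\ n^{\,Cn(K\sqrt A+A)}.$$
The lower bound holds with a zero-mean prior.

Thus the complexity is $n^{\Theta(Kn)}$ for each fixed $A\ge A_0$. The dependence on $A$ is also tight when $A\le K^2$; for much larger $A$ a gap remains. An asymptotic analysis of one prior would not reveal this cost:

**Theorem 3.3 (Fixed Prior).** Fix $K$ and a prior in $\mathcal P_n$ with nonsingular covariance. Then MES-G with quartiles has $\mathbb ER_T\le T^{-1/2+o(1)}$.

The failure is not limited to high accuracy, to rare events, or to quartiles.

**Theorem 3.4 (Plateau).** Fix $K$ and $\delta\in(0,1/4]$. For arbitrarily large $n$, there is a prior on $n$ points with $c\le k(x,x)\le1$ such that, with probability at least $\delta/40$,
$$\min(r_t,R_t)\ge\frac1{3\sqrt{\log n}}\qquad\text{for all }1\le t\le\exp(n^{c}).$$
All posterior covariances of this prior are positive.

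By the last statement and Slepian's lemma, $\hat F$ stochastically dominates the true law of the maximum in every round, as Wang & Jegelka intended. This optimism is lost in the Gumbel fit.

## 4 MES with Widening Percentiles

We now use percentiles $\delta_t$ and $1-\delta_t$ in round $t$ and change nothing else. The fit still needs only two binary searches. The domain may again be continuous. Let $[x]$ be a nearest point of $\hat{\mathfrak X}$ to $x$, and put $\omega=\sup_x|f(x)-f([x])|$ and $\eta=(\mathbb E\omega^2)^{1/2}$. We prove the next theorem in Appendix D.

**Theorem 4.1 (Cumulative Regret Bound).** If $\underline\delta\le\delta_t\le1/(4K^2)$ for all $t<T$, then
$$\sum_{t=1}^T\mathbb E[f_*-f(x_t)]\le2\sum_{t<T}\delta_t+C\log\frac1{\underline\delta}\,\sqrt{\log\frac n{\underline\delta}}\,\Big(\sqrt{T\rho_T}+T\eta\Big).$$

Take
$$\delta_t=\frac1{4K^2(t+1)}.$$
On a finite domain, where $\eta=0$, the cumulative regret is then $\tilde O(\sqrt{T\rho_T})$, and $K$ appears only in logarithms. Since $\rho_T\le\frac n2\log(1+T/\sigma^2)$, accuracy $\epsilon$ takes $\tilde O(n/\epsilon^2)$ queries.

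The same rate holds on compact subsets of $\mathbb R^d$ when the Lipschitz constant of $f$ has a finite second moment. A $1/T$-cover then gives $T\eta=O(1)$ and $\log n=O(d\log T)$.

For constant $\delta\le1/(4K^2)$ on a finite domain, the expected regrets fall to $3\delta$ in polynomially many rounds. So the expected regret $\Omega(\delta/\sqrt{\log n})$ in Theorem 3.4 is tight up to the factor $\sqrt{\log n}$.

## 5 Conclusion

The choice of percentiles in MES-G separates superexponential from polynomial query complexity. Our lower bounds use specially built covariances and very large constants, so they do not contradict the good performance of MES-G on benchmarks. They do rule out a polynomial guarantee in terms of information gain for the quartile fit. Widening the percentiles supplies such a guarantee; we have not tested it empirically.

## A Related work

Wang & Jegelka (2017) stated a regret bound for one-sample MES, and Takeno et al. (2022) identified problems in its proof. The closest result to ours is that of Takeno et al. (2024): one exact posterior sample gives Bayesian cumulative regret $O(\sqrt{T\rho_T\log n})$. Takeno (2026) lists guarantees for MES beyond this case as open, and proves a simple regret bound for a regularized variance reduction rule. Moss et al. (2021) compare Gumbel and exact sampling empirically. Nguyen et al. (2022) address a separate approximation in MES, its treatment of noise.

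The sensitivity of PI to its target is well known (Jones, 2001). Takeno et al. (2023) show that exponential randomization of the GP-UCB confidence parameter gives good regret. MES-G instead randomizes the target, at a scale set by the data, which makes screening possible. Yarotsky (2013) gives fixed functions on which expected improvement fails. Our functions are drawn from the algorithm's own prior.

The regret decomposition in Appendix D follows Russo & Van Roy (2014) and Takeno et al. (2024). The new step there bounds the fitted scale by the uncertainty at the query. The density estimate in Lemma C.2 is the independent case of an inequality of Nazarov (2003).

## B Lower bounds

Let $m$ be large, $\ell=\log m$, $K\le3m$ and $\beta\ge120\sqrt\ell$. Set
$$H=200\beta,\qquad u=\beta\sqrt\ell/3,\qquad\lambda=e^{Ku/5},\qquad T=\lfloor\lambda^{2m}\rfloor .$$
Then $u\ge40\ell$, $\lambda\ge m^8$ and $\kappa\le\beta$. Throughout, "large $m$" means $m\ge m_0(\sigma,\delta)$, uniformly in $K$ and $\beta$.

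Take independent variables $Z\sim\mathcal N(0,v)$, $\theta$, and standard normals $Z_j,W_i$. The domain has $n=2m+1+N$ points:

| Points | Value of $f$ |
|---|---|
| $m$ anchors, one of them called $o$ | $Z$ |
| screens $o_1,\dots,o_m$ | $Z+\lambda^{-j}(\theta/10+Z_j)$ |
| one probe | $Z+3\theta/4$ |
| $N$ hidden points | $Z+(\theta+W_i)/2$ |

We consider two cases.

- **Case I.** Here $\theta=-H$ is constant, $\beta=120\sqrt\ell$, $v=24000^{-2}$, $N=\lfloor\delta/(2\bar\Psi(H))\rfloor$, and $D_0$ is empty.
- **Case II.** Here $\theta\sim\mathcal N(0,1)$, $v=\delta=1/4$ and $N\in\{1,2\}$. The history $D_0$ is one observation of the probe for which $|\mathbb E_0\theta+H|\le\beta$. Probabilities are conditional on $D_0$.

In both cases the prior variances lie in $[v,1]$.

Define $\xi^\pm$ by $m\bar\Psi(\xi^-)=\log(1/\delta)$ and $6m\bar\Psi(\xi^+)=\delta$. For large $m$ we have $\sqrt\ell\le\xi^-\le\xi^+\le2\sqrt\ell$. Integrating (1) and using $-\log(1-\delta)\le2\delta$ gives
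$$\sqrt\ell\,(\xi^+-\xi^-)\le\log\frac{6\log(1/\delta)}{\delta}\le q^+-q^-+\log12\le3(q^+-q^-).\tag{5}$$

**Lemma B.1 (Screening).** In either case, let $\mathcal A$ be the event that:

- none of the first $T$ queries is hidden;
- only anchors maximize $\mu_t$, for every $t\le T$;
- $f\le Z$ at all non-hidden points, and $\theta\ge-H-2\beta$.

Then $\mathcal A$ is independent of $(W_i)$, and $\Pr[\mathcal A]\ge1/2$ for large $m$. On $\mathcal A$,
$$\min(r_t,R_t)\ge(\theta+\max_iW_i)/2\qquad(1\le t\le T).\tag{6}$$

*Proof.* Until a hidden point is queried, the run does not involve $(W_i)$. This gives the independence, and (6) is immediate.

Call round $t$ *calm* if $|G_{t,i}|\le u$ for all $i$, and *bold* if $G_t>u$. Each of the following events has probability tending to one as $m\to\infty$.

**(E1)** For all $j$ and $t\le T$, $|\mathbb E_tZ_j|\le\beta$ and $|\mathbb E_t\theta+H|\le2\beta$, and the same bounds hold for $Z_j$ and $\theta$ themselves. By Doob's inequality, this fails with probability at most $2(m+1)e^{-\beta^2/2}$.

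**(E2)** For all $t<T$, $-u\le G_t\le\lambda^{1/4}$. This fails with probability at most $KT\exp(-e^u)+T\exp(-\lambda^{1/4})$. Both terms vanish, because $\log T\le2m^2u$ and $\log T\le2\lambda^{1/8}\log\lambda$.

**(E3)** For every $t\ge1$, at least half of the first $t$ rounds are calm. A round is not calm with probability at most $2Ke^{-u}$, so this fails with probability at most $\sum_{t\ge1}2^t(2Ke^{-u})^{t/2}$.

**(E4)** For $j=0,\dots,m$, fewer than $\lambda^{2j-1}$ of the rounds $t<\lambda^{2j+3}$ are bold. A round is bold with probability at most $e^{-Ku}=\lambda^{-5}$. By Markov's inequality, this fails with probability at most $2(m+1)/\lambda$.

We show that these events imply $\mathcal A$. Suppose inductively that none of $x_1,\dots,x_t$ is hidden. Write $w_t=\sigma_t(o)$ and $\Delta(x)=\mu_t(o)-\mu_t(x)$. By (E1),
$$18\beta\lambda^{-j}\le\Delta(o_j)\le22\beta\lambda^{-j},\qquad \Delta(x)\ge99\beta\ \text{ for the probe and hidden points}.\tag{7}$$
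The difference $|\sigma_t(x)-w_t|$ is at most the prior standard deviation of $f(x)-Z$. That is at most $2\lambda^{-j}$ for $o_j$, and at most $1$ for the probe and hidden points. Thus every non-anchor $x$ has $\Delta(x)>2\beta|\sigma_t(x)-w_t|$, which implies
$$\gamma_z(x)>\gamma_z(o)\quad\text{whenever }|\gamma_z(o)|\le2\beta.\tag{8}$$

*Step 1: the fit follows the anchors.* At $z=\mu_t(o)+\xi^-w_t$, the anchors alone give $\hat F(z)\le\Psi(\xi^-)^m\le\delta$.

At $z=\mu_t(o)+\xi^+w_t$, (8) shows that any $3m$ points contribute at most $\delta/2$ to $\sum_x\bar\Psi(\gamma_z(x))$. This covers all points except the hidden points of Case I. For those, $w_t\le\sqrt v\le\xi^+/H$ gives
$$\gamma_z(x)=\frac{H+2\xi^+w_t}{\sqrt{1+4w_t^2}}\ge H,$$
so they too contribute at most $\delta/2$. Hence $\hat F(z)\ge1-\delta$.

Both $z^\pm$ therefore lie in $\mu_t(o)+w_t[\xi^-,\xi^+]$, and (5) gives $b\le3w_t/\sqrt\ell$. By (2) and (E2),
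$$-\beta\le\gamma_{Y_{t,i}}(o)\le2\sqrt\ell+3(G_{t,i})_+/\sqrt\ell .\tag{9}$$
The upper bound is at most $2\beta$ when $G_{t,i}\le u$. By (7) and (9), every hidden point has $\gamma_{Y_t}(x)\ge98\beta$.

*Step 2: rounds that are not bold.* By (8) and (9), a calm round queries an anchor. So (E3) gives $w_t^2\le2\sigma^2/t$ for $t\ge1$.

In any round that is not bold, Lemma 3.1 applied to $o$ gives $\gamma_{Y_t}(x_{t+1})\le5\beta$. This excludes the hidden points. It also excludes each screen with $\lambda^{-j}\ge w_t$, because
$$\gamma_{Y_t}(o_j)\ge\frac{18\beta\lambda^{-j}-\beta w_t}{w_t+2\lambda^{-j}}\ge\frac{17\beta}{3}.$$

*Step 3: bold rounds.* If round $t<T$ is bold, then $t\ge\lambda^3$ by (E4). Choose $j\in\{1,\dots,m\}$ with $\lambda^{2j+1}\le t<\lambda^{2j+3}$.

By Step 2, an earlier non-bold round $t'$ can have queried $o_j$ only if $t'<2\sigma^2\lambda^{2j}$. With (E4), the number of queries to $o_j$ so far is at most $2\sigma^2\lambda^{2j}+1+\lambda^{2j-1}\le3\sigma^2\lambda^{2j}$. Even if all latent variables except $Z_j$ were revealed, the posterior precision of $f(o_j)$ would be at most $4\lambda^{2j}$. Hence $\sigma_t(o_j)\ge\lambda^{-j}/2$.

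By (9) and (E2), for large $m$,
$$Y_t-\mu_t(o)\le(2\sqrt\ell+3\lambda^{1/4})\sqrt2\,\sigma\lambda^{-j-1/2}\le\lambda^{-j}.$$
So $\gamma_{Y_t}(o_j)\le46\beta$, and Lemma 3.1 gives $\gamma_{Y_t}(x_{t+1})\le93\beta<98\beta$. Again the query is not hidden.

This completes the induction. The other parts of $\mathcal A$ follow from (7) and (E1). ∎

*Proof (Theorem 3.4).* Use Case I. As $m\to\infty$, $\log n\sim H^2/2=\Theta(\log m)$. Hence $T\ge e^m\ge\exp(n^c)$ and $1/(2H)\ge1/(3\sqrt{\log n})$.

For large $m$ we have $N\bar\Psi(H)\ge\delta/4$, and $\bar\Psi(H+1/H)\ge\bar\Psi(H)/4$ because the ratio tends to $1/e$. Thus $\max_iW_i\ge H+1/H$ with probability at least $1-e^{-\delta/16}\ge\delta/20$. The regret claim follows from Lemma B.1.

Finally, given $Z$ and any data, the function values are independent, and their means are strictly increasing affine functions of $Z$. So all posterior covariances are positive. ∎

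*Proof (Theorem 3.2, lower bound).* Write $n=2m+1+N$ with $N\in\{1,2\}$. Take the zero-mean prior of Case II, and start with no data.

We first show that the probe is queried first with probability at least $1/2$. The anchors give $z^-\ge\xi^-/2\ge\sqrt\ell/2$. At $z=(1/2+2/\lambda)\xi^+$,
$$\sum_x\bar\Psi(\gamma_z(x))\le2m\bar\Psi(\xi^+)+3\bar\Psi(\sqrt\ell/2)\le1/4,$$
so $z^+\le z$. By (5), $b\le1$ for large $m$. By (2), all samples are then positive except with probability $K\exp(-e^{\sqrt\ell/2})\le1/2$. With positive samples and zero mean, MES-G selects the point of largest variance, which is the probe.

After that query, the posterior mean of $\theta$ is a centered Gaussian whose positive variance depends only on $\sigma$. It lies within $\beta$ of $-H$ with probability at least $e^{-C\beta^2}$. On this event, restart the clock and apply Lemma B.1. Independently, $W_1\ge H+2\beta+2$ with probability at least $e^{-C\beta^2}$. By (6), the original run has
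$$\mathbb ER_{T+1}\ge e^{-C_0\beta^2}$$
for some $C_0=C_0(\sigma)$.

Choose $\beta^2=A\log n/(2C_0)$, which is admissible for $A\ge A_0$. Then $\mathbb ER_{T+1}>n^{-A}$, and
$$T^*\ge\lambda^{2m}=\exp\big(2mK\beta\sqrt\ell/15\big)\ge n^{cKn\sqrt A}.\qquad∎$$

## C Upper bounds for quartiles

Here $\delta=1/4$ and the prior is in $\mathcal P_n$. For $\beta\ge\max(1,\sqrt{\log n})$, set
$$u=440\beta\sqrt{\log n},\qquad p=(e^{-u}/2)^K.$$
The events $\{G_t\ge u\}$ are independent, and each has probability at least $p$.

**Lemma C.1 (Confidence).** We always have $\sigma_t(x)^{-2}\le4+4t/\sigma^2$. Except with probability $\pi_0=2n\log_2(4+4T/\sigma^2)\,e^{-\beta^2/32}$,
$$|f(x)-\mu_t(x)|\le\beta\sigma_t(x)\quad\text{for all $x$ and }t\le T.\tag{10}$$

*Proof.* Write $f(\cdot)=\frac{k(x,\cdot)}{k(x,x)}f(x)+e(\cdot)$, where $e$ is independent of $f(x)$. The coefficient has square at most $4$. Even with $e$ revealed, each observation adds at most $4/\sigma^2$ to the precision of $f(x)$. This proves the first claim.

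Up to time $T$, therefore, $\sigma_t(x)$ stays in a fixed family of at most $\log_2(4+4T/\sigma^2)$ dyadic intervals $(s/2,s]$. For each, apply Doob's inequality with $a=\beta/4$ at the first time $\sigma_t(x)\le s$. From then on $|f(x)-\mu_t(x)|\le\beta s/2$, which gives (10) while $\sigma_t(x)$ is in that interval. A union bound finishes the proof. ∎

Screening needs a point at the current scale. The next lemma shows that MES-G escapes when a scale is empty.

**Lemma C.2 (Escape).** Assume (10), and let $t_0\le T$, $h>0$ and $s=h/(10\beta)$. Suppose $\mathfrak X$ is partitioned into clusters so that:

- values of $f$ in different clusters differ by more than $h$;
- within each cluster, $\sigma_t$ varies by a factor of at most $2$, for every $t<t_0$.

If more than $n(1+\sigma^2/s^2)$ rounds $t<t_0$ have $G_t\ge u$, then $f(x_*)-\mu_T(x_*)\le h$.

*Proof.* Call $x$ *known* if $\sigma_t(x)\le s$. A point is known after $\lceil\sigma^2/s^2\rceil$ queries, so at most $n(1+\sigma^2/s^2)$ rounds query unknown points. We show that any round $t<t_0$ with $G_t\ge u$ and $\sigma_t(x_*)>2s$ does so. It follows that $\sigma_T(x_*)\le2s$, and (10) finishes the proof.

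Fix such a round. We may assume that some point is known. Let $\bar x$ be a known point of largest value, and $w=\sigma_t(\bar x)$. Since $\Psi(-1)<1/4$, we have $z^-\ge\mu_t(\bar x)-w$.

Call the known points outside the cluster of $\bar x$ *low*. For low $x$ and $z\ge z^-$,
$$z-\mu_t(x)\ge h-(2\beta+1)s\ge7\beta s,\qquad\text{so}\qquad\gamma_z(x)\ge7\beta.\tag{11}$$
Their factors in $\hat F(z^-)$ have product at least $1-n\bar\Psi(7\beta)\ge2/3$. Hence the product $F_1$ of the remaining factors satisfies $F_1(z^-)\le3/8$ and $F_1(z^+)\ge3/4$.

Every remaining point has $\sigma_t(x)\ge w/2$. With indices ranging over these points,
$$F_1'(z)\le\frac2w\sum_x\psi(\gamma_z(x))\prod_{x'\ne x}\Psi(\gamma_z(x')).$$
Terms with $\gamma_z(x)>\sqrt{2\log n}$ sum to at most $1$. In the others, $\psi\le(1+\sqrt{2\log n})\bar\Psi$, by (1) for nonnegative arguments and trivially for negative ones. Moreover, $\sum_x\bar\Psi(\gamma_z(x))\prod_{x'\ne x}\Psi(\gamma_z(x'))\le1$, since it adds probabilities of disjoint events. Thus $F_1'\le8\sqrt{\log n}/w$. As $q^+-q^-<1.6$, we obtain $b\ge w/(40\sqrt{\log n})$.

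By (2), every sample $y$ of this round satisfies
$$y\ge z^-+11\beta w\ge f(\bar x)+9\beta w.$$
So every known $x$ has $\gamma_y(x)>3\beta$. For low points this is (11). For the others it follows from (10), $f(x)\le f(\bar x)$ and $\sigma_t(x)\le2w$. Since $y>f(x)$ and $\sigma_t(x_*)>2\sigma_t(x)$,
$$\gamma_y(x_*)\le\frac{y-f(x)}{2\sigma_t(x)}+\beta\le\frac{\gamma_y(x)+3\beta}2<\gamma_y(x).$$
Therefore $x_*$ has a larger acquisition value than every known point, and the query is unknown. ∎

Below, $d(x,x')$ is the prior standard deviation of $f(x)-f(x')$. Since $\mathbb E\max_x(f(x)-\mu_T(x))^2\le n$, an event of probability $\pi$ contributes at most $\sqrt{n\pi}$ to the right side of (3).

*Proof (Theorem 3.2, upper bound).* Let $A\ge1$ and $\beta^2=C_1A\log n$, with $C_1=C_1(\sigma)$ large. Put $\lambda=e^{\beta^2}/p$ and $T=\lceil\sigma^2\lambda^{4n}\rceil$. For each
$$h\in\{\lambda^{-1},\lambda^{-3},\dots,\lambda^{-(2n-1)}\}$$
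let $t_h=\lfloor\sigma^2\lambda^2/(8h^2)\rfloor\le T$. Besides (10), we require two events.

First, $|f(x)-f(x')|\ge(n/\lambda)\,d(x,x')$ for all pairs. Bounding the Gaussian density shows that this fails with probability at most $n^3/\lambda$.

Second, for each $h$, more than $n(1+100\beta^2\sigma^2/h^2)$ rounds $t<t_h$ have $G_t\ge u$. The count is binomial with mean at least $\sigma^2\lambda/(16h^2)$. For large $C_1$, this mean exceeds both $4\lambda$ and twice the threshold. By Chebyshev's inequality, the event fails with probability at most $n/\lambda$.

Suppose all these events hold. The $n$ intervals $(h/\lambda^2,h]$ are disjoint, and the sorted values of $f$ have only $n-1$ consecutive gaps. So some interval contains no gap. For that $h$, form clusters by cutting at the gaps larger than $h$.

Within a cluster, values differ by at most $nh/\lambda^2$, so
$$|\sigma_t(x)-\sigma_t(x')|\le d(x,x')\le h/\lambda .$$
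For $t\le t_h$, Lemma C.1 gives $\sigma_t\ge h/\lambda$. Hence Lemma C.2 applies with $t_0=t_h$, and $f(x_*)-\mu_T(x_*)\le1/\lambda$.

Since $K\le n$, we have $\log T\le Cn^2\beta^2$. By (3), for large $C_1$,
$$\mathbb ER_T\le\frac1\lambda+\sqrt{n\Big(\pi_0+\frac{n^3+n}\lambda\Big)}\le Cn^2\beta e^{-\beta^2/64}\le n^{-A}.$$
Finally, $\log T=O\big(n(\beta^2+Ku)\big)=O\big(n(A+K\sqrt A)\log n\big)$. ∎

*Proof (Theorem 3.3).* Let $d_0=\min_{x\ne x'}d(x,x')>0$. Take $\beta=8\sqrt{\log T}$, $s^2=4n\sigma^2/(pT)$ and $h=10\beta s$. Then $p=T^{-o(1)}$ and $h=T^{-1/2+o(1)}$.

Singletons are valid clusters except with probability $n^2h/d_0$. For large $T$, more than $n+pT/4$ of the first $T$ rounds have $G_t\ge u$, except with probability $4/(pT)$. Even if one of these conditions fails, (10) gives $f(x_*)-\mu_T(x_*)\le\beta$. By Lemma C.2 and (3),
$$\mathbb ER_T\le h+\beta\Big(\frac{n^2h}{d_0}+\frac4{pT}\Big)+\sqrt{n\pi_0}=T^{-1/2+o(1)}.\qquad∎$$

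## D Regret bound for widening percentiles

*Proof (Theorem 4.1).* Fix a round and condition on $D_t$. Write $\delta=\delta_t$, $\beta=\sqrt{2\log(n/\delta)}$, $S_t=\sigma_t(x_{t+1})$ and $\eta_t=(\mathbb E_t\omega^2)^{1/2}$. The Gumbel variables are independent of $f$, so
$$\mathbb E_t[f_*-f(x_{t+1})]=\mathbb E_t[f_*-z^+]+\mathbb E_t[Y_t-\mu_t(x_{t+1})]+\mathbb E_t[z^+-Y_t].\tag{12}$$
The definitions of $z^\pm$, together with $\bar\Psi(\beta)\le\delta/n$, imply
$$\gamma_{z^-}\ge-\beta\ \text{ and }\ \gamma_{z^+}\ge0\ \text{ on }\hat{\mathfrak X},\qquad\delta\le\sum_{x\in\hat{\mathfrak X}}\bar\Psi(\gamma_{z^+}(x))\le2\delta.\tag{13}$$

*First term.* For standard normal $V$ and $a\ge0$, (1) gives $\mathbb E(V-a)_+=\psi(a)-a\bar\Psi(a)\le\bar\Psi(a)$. Hence
$$\mathbb E_t[f_*-z^+]\le\eta_t+\sum_{x\in\hat{\mathfrak X}}\mathbb E_t(f(x)-z^+)_+\le\eta_t+2\delta .$$

*Second term.* By (13), some $x'\in\hat{\mathfrak X}$ has $\gamma_{z^+}(x')\le\beta$. Then $b\le z^+-z^-\le2\beta\sigma_t(x')$, and (2) gives $\gamma_{Y_t}(x')\le\beta+2\beta(G_t)_+$. Since $\kappa\le2\beta$, Lemma 3.1 yields
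$$Y_t-\mu_t(x_{t+1})\le\beta\big(4+4(G_t)_+\big)S_t.\tag{14}$$

*Third term.* Passing from $x$ to $[x]$ changes each of $\mu_t$ and $\sigma_t$ by at most $\eta_t$. So (13) gives $z^-\ge\mu_t(x_{t+1})-\beta S_t-2\beta\eta_t$. With (14),
$$(Y_t-z^-)_+\le\beta\big(5+4(G_t)_+\big)S_t+2\beta\eta_t.\tag{15}$$

The left side of (15) controls the fitted scale. Indeed, $\Pr[G_{t,i}\le q^-+a]=\delta^{\,e^{-a}}$, so $G_t>q^-+\log2$ with probability at least $1-K\sqrt\delta\ge1/2$. Hence
$$\mathbb E_t(Y_t-z^-)_+\ge b/3.$$
The same formula gives $\mathbb E(q^--G_t)_+\le K\int_0^\infty\delta^{1+a}\,da\le1$. Also $q^+\le\log(1/\delta)$ and $1-q^-\le\log(1/\delta)$. Therefore
$$\mathbb E_t[z^+-Y_t]\le b(q^+-q^-+1)\le6\log(1/\delta)\,\mathbb E_t(Y_t-z^-)_+ .$$

Substituting the three bounds into (12),
$$\mathbb E_t[f_*-f(x_{t+1})]\le2\delta+C\beta\log(1/\delta)\Big(\mathbb E_t\big[(1+(G_t)_+)S_t\big]+\eta_t\Big).$$
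We have $\mathbb E\eta_t\le\eta$ and $\mathbb E(G_t)_+^2\le2$. By Cauchy–Schwarz and (4),
$$\sum_{t<T}\mathbb E\big[(1+(G_t)_+)S_t\big]\le C\sqrt{T\rho_T}.$$
Taking expectations and summing over $t<T$ proves the theorem. ∎
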